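# Sure Screening in Sparse Expectile Regression with Surplus Variables: Weak Signals and Cellwise Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint feature screening for ultra-high-dimensional expectile regression with bounded covariates and heteroscedastic errors of finite variance. We propose a combinatorial rule that keeps every variable appearing in a sparse model that passes two robust score tests. Under a sparse eigenvalue condition, it recovers the true model under a weaker signal condition than the sure screening theorem of Wu, Han and Wang. For independent centered covariates with variances bounded below, sparsity at most $s$ and $s\log p=o(n)$, it retains all active variables and only $o(s)$ others once the smallest signal-to-noise ratio dominates $\sqrt{\log p/n}+s/n$. The rule also tolerates adversarial corruption of a fraction of every data column. For independent random-sign covariates, levels $\tau\ne1/2$, signals below a small multiple of the noise level and sufficiently large samples, we determine the largest tolerable fraction up to constants, as a function of the size of the screened model. This fraction can be polynomially smaller than at $\tau=1/2$.

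**Keywords:** cellwise contamination; expectile regression; feature screening; heteroscedasticity; minimax lower bound

**MSC:** 62J05; 62F35; 62C20

## 1. Introduction

Feature screening reduces a very large set of covariates to a short list that should contain all the relevant ones. Marginal screening was introduced by Fan and Lv [1], and joint screening by a sparsity-restricted likelihood by Xu and Chen [2]. Under heterogeneity, a covariate may affect the tails of the response without affecting its mean. Expectile regression [3] detects such effects, and has been developed for variable selection [4] and screening [5].

Wu, Han and Wang [6] proposed sparse robust weighted expectile regression (SRoWER). Their Theorem 2 assumes bounded covariates, i.i.d. sub-Gaussian errors, $\log p=O(n^\alpha)$, signals of size at least $w_1n^{-\eta_1}$ and model size at most $w_2n^{\eta_2}$. It gives sure screening when
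$$2\eta_1+\eta_2+\alpha<1. \tag{1}$$
Their simulations include corrupted covariate cells, but the theorem concerns clean data.

Two lines of work are closest to ours. For clean data, Guo, Zhu and Fan [7] analyze screening by least squares subset selection. Man et al. [8] attain the oracle $\ell_2$ rate for robust expectile regression with finite-variance errors. With $s$ active variables, this rate guarantees screening when the signals dominate $\sqrt{(s+\log p)/n}$.

For cellwise contamination [9], Chen, Caramanis and Mannor [10] treat mean regression with independent covariates. They recover the support with a corrupted fraction of order $1/(\sqrt s\log p)$, when the coefficients are comparable and the overall signal-to-noise ratio is bounded below. Diakonikolas et al. [11] find the optimal $\ell_2$ error for mean regression with isotropic Gaussian covariates.

A screening rule may keep some inactive variables, which we call the *surplus*. This paper quantifies what the surplus buys. We do not analyze the SRoWER minimizer itself, but a different rule based on weighted expectile scores. There are three results.

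1. For the designs and errors of [6], condition (1) is weakened to $\max\{2\eta_1+\alpha,\,2\eta_1+\eta_2,\,\alpha+\eta_2\}<1$, with no surplus. This fixed-design statement is close to what follows from [8].
2. For independent centered covariates with variances bounded below, a surplus of $o(s)$ weakens it further to $\max\{2\eta_1+\alpha,\,\eta_1+\eta_2,\,\alpha+\eta_2\}<1$. The signals may then be far below the oracle $\ell_2$ error. The errors need only a finite variance, and may have atoms and depend on all covariates.
3. For random-sign covariates, $\tau\neq1/2$, weak signals and large samples, we find the order of the tolerable cellwise contamination for every surplus. In one regime it is $1/s$ for every surplus up to a constant fraction of $p$, while mean regression tolerates $1/\sqrt{s\log s}$.

Section 2 gives the model and the rule. Section 3 establishes sure screening, Section 4 proves optimality, and Section 5 concludes. Proofs are in Appendix A.

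## 2. Model and Method

### 2.1. The Model

Fix $\tau\in(0,1)$ and let $\omega_\tau(r)=|\tau-I(r\le0)|$. The clean data satisfy
$$y_i=x_i^T\beta^*+\varepsilon_i,\qquad E\{\omega_\tau(\varepsilon_i)\varepsilon_i\mid x_i\}=0,\qquad i=1,\dots,n, \tag{2}$$
with $x_i\in[-1,1]^p$ and $p\ge2$. Let $\mathcal M^*$ be the support of $\beta^*$ and $k_0=|\mathcal M^*|$.

An adversary, who sees all the data and may randomize, replaces at most $\epsilon n$ entries in each of the $p+1$ columns. We observe the result $(\tilde x_i,\tilde y_i)$. Clean data correspond to $\epsilon=0$. Write $[z]_a=\max\{-a,\min(z,a)\}$. Clipping changes no clean cell, so we replace $\tilde x_{ij}$ by $[\tilde x_{ij}]_1$ throughout.

### 2.2. The Screening Rule

We use the score $\psi_\gamma(r)=\omega_\tau(r)[r]_\gamma$ of [8], which weights the expectile score by $\min(1,\gamma/|r|)$. For $\kappa\ge1$, put
$$T_\gamma(\beta,u)=\frac1n\sum_{i=1}^n\psi_\gamma(\tilde y_i-\tilde x_i^T\beta)\,[\tilde x_i^Tu]_\kappa .$$

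The rule takes a sparsity bound $s$, a lower bound $b$ on the signals, a bound $\sigma$ on the $q$-th moment norm of the errors, and an integer $m\ge1$. The permitted surplus is $m-1$. Define
$$\gamma(t)=\sigma(\sigma/t)^{1/(q-1)},\qquad h=b\sqrt m,$$
$$\gamma_1=C_0\gamma(b),\qquad \gamma_2=C_0\kappa\gamma(h),\qquad \lambda=8\Big(\sigma\sqrt{\tfrac{\log p}{n}}+\gamma_2\tfrac{\log p}{n}\Big).$$
Truncation at $\gamma(t)$ causes a bias of at most $t$. The constant $C_0$, and $\zeta$ below, are specified in Theorem 1.

A *candidate* is a vector with at most $s$ nonzero entries, each of absolute value at least $b$. Let $\mathcal U$ be the set of unit vectors with at most $2s$ nonzero entries, and let $e_j$ be the coordinate vectors. A candidate $\beta$ is *accepted* if
$$\max_{j\le p}|T_{\gamma_1}(\beta,e_j)|\le\zeta b, \tag{3}$$
$$T_{\gamma_2}(\beta,u)\le\zeta h+\lambda\sum_{j:\beta_j=0}|u_j|\quad\text{for all }u\in\mathcal U. \tag{4}$$
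The screened model $\widehat{\mathcal M}$ is the union of the supports of all accepted candidates. Test (3) is a robust form of the Dantzig selector constraint [12]. The rule does not use $\epsilon$.

## 3. Sure Screening Property

The quantities $\tau,q,v,K$ are fixed, and all others may vary with $n$.

**(C1)** The pairs $(x_i,\varepsilon_i)$ are independent, (2) holds, and $n^{-1}\sum_iE|\varepsilon_i|^q\le\sigma^q$ for some $q\ge2$.

**(C2)** We have $k_0\le s$, and $b\le|\beta_j^*|\le B$ for $j\in\mathcal M^*$, where $b\le B\le\infty$. Also $1\le m\le\min\{s,\sigma^2/b^2\}$ and $1\le\kappa\le\sqrt{2s}$.

**(C3)** Each of the following is $o(n)$:
$$s\log p,\quad ms,\quad m^2\log p,\quad \frac{\sigma^2}{b^2}\Big(\log p+\frac sm\Big),\quad \frac{\kappa\gamma(b)}{b}\log p .$$

**(C4)** With probability tending to one, $n^{-1}\sum_i[x_i^Tu]_\kappa^2\ge v>0$ for all unit vectors $u$ supported on a set $\mathcal M\cup\mathcal M^*$ with $|\mathcal M|\le s$.

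**(C5)** The pairs $(x_i,\varepsilon_i)$ are i.i.d. copies of $(x,\varepsilon)$. Every unit vector $u$ satisfies $E(x^Tu)^2\ge4v>0$ and $E(x^Tu)^4\le K$. With $x_{-j}$ denoting the other coordinates,
$$E\{E(x_j\mid x_{-j})^2\}\le1/m\qquad\text{for }j\notin\mathcal M^*.$$

Condition (C1) permits fixed designs and arbitrary heteroscedasticity. The last entry of (C3) is redundant for bounded $\kappa$.

For $\kappa=\sqrt{2s}$ no clipping occurs, and (C4) is the sparse eigenvalue bound that the proof of Theorem 2 in [6] uses. The last part of (C5) restricts how well an inactive covariate can be predicted from the others. It is vacuous for $m=1$, and holds for every $m$ when the covariates are independent and centered.

Define
$$\epsilon^*=\min(\epsilon_1,\epsilon_2),\qquad \epsilon_1=\frac{b}{\gamma(b)+s\min\{B,\gamma(b)\}},\qquad \epsilon_2=\frac1{\sqrt s}\Big(\frac{b\sqrt m}{\sigma}\Big)^{q/(q-1)}. \tag{5}$$

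**Theorem 1.** *There are positive constants $\zeta,C_0,c_0$, depending only on $\tau,v,K$, with the following property. Assume (C1)–(C3) and $\epsilon\le c_0\epsilon^*/\kappa^2$.*

*(a) If $m=1$ and (C4) holds, then $P(\widehat{\mathcal M}=\mathcal M^*)\to1$.*

*(b) If (C5) holds and $\kappa=\min\{\sqrt{2s},1+\sqrt{K/v}\}$, then*
$$P\big(\mathcal M^*\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le k_0+m-1\big)\to1 .$$

Part (b) is the main point. Heteroscedasticity can make an inactive variable look active even when the covariates are independent. The proof shows that fewer than $m$ inactive variables can be affected, simultaneously for all accepted candidates. It uses an energy increment argument of the kind found in weak regularity lemmas [13] and correlation rounding [14].

**Corollary 1.** *Let $\epsilon=0$, $b\le\sigma$, and let (C1) and the conditions on $\beta^*$ in (C2) hold.*

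*(a) Suppose $\log p=O(n^\alpha)$, $b=w_1n^{-\eta_1}$, $s\le w_2n^{\eta_2}$, $\sigma=O(1)$, and (C4) holds with $\kappa=\sqrt{2s}$. Take $m=1$. Then $P(\widehat{\mathcal M}=\mathcal M^*)\to1$ under (1), even for $q=2$. For uniformly sub-Gaussian errors and $q$ chosen large, it suffices that*
$$\max\{2\eta_1+\alpha,\ 2\eta_1+\eta_2,\ \alpha+\eta_2\}<1 .$$

*(b) Suppose the rows are i.i.d., and the covariates are independent and centered with variances bounded below. Suppose $s\log p=o(n)$ and*
$$\sqrt{\frac{\log p}{n}}+\frac sn=o\Big(\frac b\sigma\Big).$$
*Then, for a suitable $m$ and with probability tending to one, $\mathcal M^*\subset\widehat{\mathcal M}$ and $|\widehat{\mathcal M}|\le k_0+o(s)$.*

In the notation of (1), part (b) requires $\max\{2\eta_1+\alpha,\eta_1+\eta_2,\alpha+\eta_2\}<1$. If $\eta_2\le(1+\alpha)/2$ and $\alpha+\eta_2<1$, this reduces to $2\eta_1+\alpha<1$, so sparsity disappears from the signal condition. By the usual Fano argument with Gaussian errors, that exponent cannot be improved for lists of polynomial size when $\log p\asymp n^\alpha$ and $\alpha>0$.

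## 4. Optimality under Contamination

The next theorem shows that both terms in (5) are necessary. It holds even when the covariates are known to be independent.

**Theorem 2.** *Fix $\tau\ne1/2$ and $q\ge2$. There are $c,C>0$, depending only on $\tau,q$, with the following property. Let $b\le c\sigma$, $3b\le B\le\infty$, $m\ge1$, $p\ge s+2m$ and $C\epsilon^*\le\epsilon\le1$. Let $\widehat{\mathcal M}$ be any rule returning at most $s+m-1$ variables.*

*Then there are an adversary and a model satisfying (C1), with i.i.d. rows, independent uniform $\pm1$ covariates, $k_0=s$ and $b\le|\beta_j^*|\le B$ on $\mathcal M^*$, such that*
$$P(\mathcal M^*\subset\widehat{\mathcal M})\le\tfrac12+s\,e^{-n\epsilon/6}.$$

Random signs satisfy (C5) with $v=1/4$ and $K=3$. Hence, under (C2), (C3) and $n\epsilon^*/\log(2s)\to\infty$, Theorems 1(b) and 2 identify $\epsilon^*$ as the order of the tolerable contamination in this class. Increasing $m$ beyond $\min\{s,\sigma^2/b^2\}$ changes $\epsilon^*$ by at most a constant factor, so longer lists are covered too.

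For example, take $q=2$, $B=3b$ and $b=\sigma/s$. Then $\epsilon^*\asymp\min\{s^{-2},ms^{-5/2}\}$. Exact selection tolerates $s^{-5/2}$. A surplus of $\sqrt s$ raises this to $s^{-2}$, and a larger surplus gains nothing more.

The restriction $\tau\neq1/2$ in Theorem 2 is essential. The following variant of the marginal method in [10] shows this.

**Proposition 1.** *Let $\tau=1/2$, let the covariates be independent uniform signs, and assume (C1), $k_0\le s$ and $b\le|\beta_j^*|\le B$ on $\mathcal M^*$, with $3b\le B<\infty$. Put*
$$\gamma=32\big\{\gamma(b)+B\sqrt{s\log(sB/b)}\big\}.$$
*If $\gamma^2\log p=o(nb^2)$ and $\epsilon\le b/(16\gamma)$, then $\{j:|n^{-1}\sum_i[\tilde y_i]_\gamma\tilde x_{ij}|>b/2\}$ equals $\mathcal M^*$ with probability tending to one.*

For $B=3b$, $b=c\sigma$ and large samples, mean regression thus tolerates order $1/\sqrt{s\log s}$. Every other fixed level tolerates only order $1/s$, for any surplus allowed in Theorem 2.

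## 5. Conclusions

We have weakened the signal and moment conditions of the sure screening theorem in [6] and extended it to cellwise contamination. When the inactive covariates are nearly unpredictable from the others, a small surplus gives a further gain. Under contamination, that gain has the optimal order in the setting of Theorem 2.

Like the exact minimizer in Theorem 2 of [6], our rule is combinatorial, and we claim no polynomial-time algorithm. It requires bounds on the sparsity, signal, noise and design constants. We have not shown that the term $s/n$ in Corollary 1(b) is necessary, nor determined the value of a surplus for strongly correlated designs.

## Appendix A

Write $S=\mathcal M^*$, $\underline c=\min(\tau,1-\tau)$ and $\tilde r_i=\tilde y_i-\tilde x_i^T\beta^*$. The function $\psi_\gamma$ is nondecreasing and 1-Lipschitz. It satisfies $|\psi_\gamma(r)|\le\min(|r|,\gamma)$ and has slope at least $\underline c$ on $[-\gamma,\gamma]$. By (2) and $(t-\gamma)_+\le t^q\gamma^{1-q}$ for $t\ge0$,
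$$\frac1n\sum_iE\big|E\{\psi_\gamma(\varepsilon_i)\mid x_i\}\big|\le\sigma^q\gamma^{1-q}. \tag{A1}$$

For Theorem 1 we choose $\zeta$ small, then $C_0$ large, then $c_0$ small. The letter $C$ denotes constants independent of these choices. Note that $\gamma(b)\ge\gamma(h)\ge\sigma\ge h\ge b$ and $\epsilon_2=h/\{\gamma(h)\sqrt s\}$. Condition (C3) gives
$$\lambda=o(b),\qquad \lambda\sqrt s=o(\gamma_2/\kappa),\qquad \sigma\sqrt{s/n}=o(h). \tag{A2}$$

**Lemma A1** ([15,16]). *(i) Let $\xi_i$ be independent uniform signs. If $|g_i(u)-g_i(u')|\le|f_i(u)-f_i(u')|$ for all $i,u,u'$, then for every function $a$,*
$$E\sup_u\Big\{a(u)+\sum_i\xi_ig_i(u)\Big\}\le E\sup_u\Big\{a(u)+\sum_i\xi_if_i(u)\Big\}.$$

*(ii) For i.i.d. data, let $Y$ be the supremum of $|P_nf-Pf|$ over a separable class with $|f|\le U$ and $Pf^2\le V$. Then $P\{Y>C(EY+\sqrt{Vt/n}+Ut/n)\}\le e^{-t}$ for all $t>0$.*

**Lemma A2.** *For all $\beta,u$ and $\gamma>0$, we have $n^{-1}\sum_i|(\tilde x_i-x_i)^Tu|\le2\epsilon\|u\|_1$ and*
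$$\frac1n\sum_i\min\big\{2\gamma,\,|\tilde y_i-y_i-(\tilde x_i-x_i)^T\beta|\big\}\le2\epsilon\Big\{\gamma+\sum_j\min(|\beta_j|,\gamma)\Big\}.$$

**Proof.** A covariate cell changes by at most 2, and $t\mapsto\min(2\gamma,t)$ is subadditive on $[0,\infty)$. Sum over the altered cells, column by column. □

**Lemma A3.** *Under (C1)–(C4) and $\epsilon\le c_0\epsilon^*/\kappa^2$, the following hold with probability tending to one. The vector $\beta^*$ is accepted, and every accepted $\beta$ satisfies $\|\beta-\beta^*\|_2\le\zeta'h$, where $\zeta'=8\zeta/(\underline cv)<1$.*

**Proof.** Let $\psi=\psi_{\gamma_2}$, $\phi_i=[x_i^Tu]_\kappa$ and $\tilde\phi_i=[\tilde x_i^Tu]_\kappa$. For $u\in\mathcal U$ and $0\le\rho\le\gamma_2/(2\kappa)$, define
$$\tilde F_\rho(u)=\frac1n\sum_i\psi(\tilde r_i+\rho\tilde\phi_i)\tilde\phi_i,\qquad F_\rho(u)=\frac1n\sum_i\psi(\varepsilon_i+\rho\phi_i)\phi_i .$$

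*Step 1: contamination.* On $|z|\le\kappa$, the function $\psi(r+\rho z)z$ is $2\gamma_2$-Lipschitz in $z$. Replacing $r$ by $r'$ changes it by at most $\kappa\min(2\gamma_2,|r-r'|)$. Lemma A2 and (5) give
$$|\tilde F_\rho(u)-F_\rho(u)|\le4\epsilon\gamma_2\sqrt{2s}+2\kappa\epsilon\{\gamma_2+s\min(B,\gamma_2)\}\le CC_0c_0h. \tag{A3}$$

*Step 2: noise.* Put $\mu_i=E\{\psi(\varepsilon_i)\mid x_i\}$ and
$$W=\sup_{\|u\|_2\le1}\Big\{\frac1n\sum_i(\psi(\varepsilon_i)-\mu_i)\phi_i-\lambda\|u_{S^c}\|_1\Big\}\ge0 .$$
Let $\varepsilon_i'$ be a conditionally independent copy of $\varepsilon_i$ given $x_i$, and let $G=n^{-1}\sum_i\{\psi(\varepsilon_i)-\psi(\varepsilon_i')\}x_i$. Symmetrization and Lemma A1(i) give
$$EW\le E\sup_{\|u\|_2\le1}\{G^Tu-\lambda\|u_{S^c}\|_1\}\le E\|G_S\|_2+\sum_jE(|G_j|-\lambda)_+ .$$
The first term is at most $\sigma\sqrt{2s/n}$. Bernstein's inequality gives $P(|G_j|>t\lambda)\le2p^{-3t}$ for $t\ge1$, so the sum is at most $\lambda$. Hence $W=o_P(h)$ by (A2).

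The variable $\kappa n^{-1}\sum_i|\mu_i|$ has mean at most $h/C_0$ by (A1), and standard deviation at most $\kappa\sigma/\sqrt n=o(h)$. Since $F_0$ is odd in $u$, with probability tending to one,
$$|F_0(u)|\le\zeta h/2+\lambda\|u_{S^c}\|_1\quad\text{for all }u\in\mathcal U. \tag{A4}$$
Together with (A3), this shows that $\beta^*$ passes (4).

For (3), the bias is at most $b/C_0$ by (A1). The maximal deviation is $O_P(\sigma\sqrt{\log p/n}+\gamma_1\log p/n)=o_P(b)$ by Bernstein's inequality. Contamination adds at most $CC_0c_0b$ by Lemma A2. Thus $\beta^*$ is accepted.

*Step 3: curvature.* Let $N$ count the indices with $|\varepsilon_i|>\gamma_2/2$. Then $\kappa^2N/n$ has mean at most $4/C_0^2\le v/4$ and variance $O(\kappa^2/n)$. It is therefore at most $v/2$ with probability tending to one. Since $\rho|\phi_i|\le\gamma_2/2$, every $u$ covered by (C4) satisfies
$$F_\rho(u)-F_0(u)\ge\underline c\rho\Big(\frac1n\sum_i\phi_i^2-\frac{\kappa^2N}n\Big)\ge\frac{\underline cv\rho}2. \tag{A5}$$

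*Step 4: localization.* Let $\beta\ne\beta^*$ be accepted, with support $A$. Put $D=\|\beta^*-\beta\|_2$, $u=(\beta^*-\beta)/D$ and $\rho=\min\{D,\gamma_2/(2\kappa)\}$. Monotonicity of $\psi$ gives $T_{\gamma_2}(\beta,u)\ge\tilde F_\rho(u)$. Combining (4) with (A3)–(A5),
$$\underline cv\rho/2\le2\zeta h+\lambda\sqrt{|A\triangle S|}.$$
Now $|A\triangle S|\le\min\{D^2/b^2,2s\}$, so the last term is $o(1)\rho$ uniformly, by (A2). Thus $\rho\le\zeta'h$ for large $n$. Since $\gamma_2/(2\kappa)\ge h$, we have $\rho=D$. □

**Lemma A4.** *Assume (C5) and fix $\gamma,r>0$. There is a deterministic set $H\supset S$ with $|H\setminus S|\le m-1$ such that, for all $j\notin H$ and $\|\delta\|_2\le r$,*
$$\big|E[\{\psi_\gamma(\varepsilon+x_H^T\delta_H)-\psi_\gamma(\varepsilon)\}x_j]\big|\le Cr/\sqrt m .$$

**Proof.** Let $t$ be independent of $(x,\varepsilon)$, with Cauchy density $f(t)=r/\{\pi(r^2+t^2)\}$. Put $\Omega=\psi_\gamma'(\varepsilon+t)\in[0,1]$, using the right derivative. For a set $H$, let $\Omega_H=E(\Omega\mid t,x_H)$.

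Start from $H=S$. While some $j$ increases $E\Omega_H^2$ by more than $1/m$, add it to $H$. Since $E\Omega_H^2\in[0,1]$, at most $m-1$ indices are added. At termination, orthogonality of conditional expectations gives
$$E(\Omega_{H\cup\{j\}}-\Omega_H)^2\le1/m\qquad\text{for all }j\notin H.$$

For such $j$, write
$$G_j(t,x_H):=E(\Omega x_j\mid t,x_H)=E\{(\Omega_{H\cup\{j\}}-\Omega_H)x_j\mid t,x_H\}+\Omega_HE(x_j\mid x_H).$$
Both terms have $L_2$ norm at most $m^{-1/2}$, the second by (C5) and Jensen's inequality.

With $V=x_H^T\delta_H$, the expectation in the lemma equals $E\int_0^VG_j(t,x_H)\,dt$. By Cauchy–Schwarz, its absolute value is at most
$$\|G_j\|_{L_2}\Big\{E\int_0^{|V|}\frac{dt}{f(t)}\Big\}^{1/2}\le\frac2{\sqrt m}\Big\{\pi rE|V|+\frac{\pi E|V|^3}{3r}\Big\}^{1/2}\le\frac{Cr}{\sqrt m},$$
because $EV^4\le Kr^4$. □

**Proof of Theorem 1.** Two candidates with different supports are at distance at least $b$. For $m=1$ we have $\zeta'h<b$, so Lemma A3 proves (a).

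For (b), we first verify (C4). For $u\in\mathcal U$, we have $E[x^Tu]_\kappa^2\ge3v$. Indeed, either no clipping occurs or the loss from clipping is at most $K/\kappa^2\le v$. The map $z\mapsto[z]_\kappa^2$ is $2\kappa$-Lipschitz and $\|u\|_1\le\sqrt{2s}$. Symmetrization and contraction therefore bound the expected uniform deviation by $C\kappa\sqrt{s\log p/n}\to0$.

Lemma A3 now gives $S\subset\widehat{\mathcal M}$. For accepted $\beta$, it also places $\delta=\beta^*-\beta$ in
$$\mathcal D=\{\delta:\|\delta\|_2\le h,\ \|\delta_{S^c}\|_1\le bm\},$$
since $b\|\delta_{S^c}\|_1\le\|\delta\|_2^2$. On $\mathcal D$ we have $\|\delta\|_1\le2bs$.

Let $\psi=\psi_{\gamma_1}$ and
$$Y_j=\sup_{\delta\in\mathcal D}\big|(P_n-P)[\{\psi(\varepsilon+x^T\delta)-\psi(\varepsilon)\}x_j]\big|.$$
Symmetrization and contraction give $EY_j\le C(h\sqrt{s/n}+bm\sqrt{\log p/n})$. Apply Lemma A1(ii) with $U=2bs$ and $V=\sqrt Kh^2$, and take a union bound over $j$. By (C3),
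$$\max_jY_j=O_P\big(b\sqrt{ms/n}+bm\sqrt{\log p/n}+bs\log p/n\big)=o_P(b).$$
As in Lemma A3, $\max_j|(P_n-P)\psi(\varepsilon)x_j|=o_P(b)$.

By Lemma A2, contamination changes $T_{\gamma_1}(\beta,e_j)$ by at most
$$4\epsilon\gamma_1+2\epsilon\{s\min(B,\gamma_1)+2bs\}\le CC_0c_0b.$$
Hence, with probability tending to one, (3) implies that every accepted $\beta$ satisfies
$$\max_j|E\{\psi(\varepsilon+x^T\delta)x_j\}|\le2\zeta b. \tag{A6}$$
Here and below, expectations treat $\delta$ as fixed.

Take $H$ from Lemma A4 with $\gamma=\gamma_1$ and $r=\zeta'h$. For accepted $\beta$, let $F=\operatorname{supp}(\beta)\setminus H$, $V=x_H^T\delta_H$ and $U=x_F^T\delta_F$. Then $x^T\delta=V+U$ and $b\|\delta_F\|_1\le\|\delta_F\|_2^2$. By (A6), Lemma A4 and (A1),
$$E[\{\psi(\varepsilon+V+U)-\psi(\varepsilon+V)\}U]\le(2\zeta+C\zeta'+C_0^{-1})\|\delta_F\|_2^2 .$$

The event $|\varepsilon|+|V|+|U|>\gamma_1$ has probability at most $C/C_0^2$. Off this event, the integrand is at least $\underline cU^2$, and it is always nonnegative. By (C5) and Cauchy–Schwarz, the left side is at least $\underline c(4v-C/C_0)\|\delta_F\|_2^2$.

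For small $\zeta$ and large $C_0$, the two bounds force $F=\varnothing$. Thus $\widehat{\mathcal M}\subset H$, which proves (b). □

**Proof of Corollary 1.** For (a), with $m=1$, condition (C3) follows from the three displayed inequalities together with
$$\eta_2/2+\eta_1q/(q-1)+\alpha<1.$$
All four follow from (1). Moreover, $\eta_2/2+\eta_1+\alpha$ is the average of $\alpha+\eta_2$ and $2\eta_1+\alpha$. So for large $q$, the first three imply the fourth.

For (b), take $m=\lceil\ell_n\sigma^2s/(nb^2)\rceil$, where $\ell_n\to\infty$ sufficiently slowly. Then $m-1=o(s)$, (C2) holds eventually, and $\sigma^2s/(mb^2)\le n/\ell_n$. Also
$$ms\le s+\ell_nn\Big(\frac{\sigma s}{nb}\Big)^2=o(n),\qquad m^2\log p\le2\log p+2\ell_n^2\Big(\frac{\sigma s}{nb}\Big)^2\frac{\sigma^2\log p}{b^2}=o(n).$$
Thus (C3) holds, and (C5) holds with $K=3$. □

For the lower bound, put $\chi=\tau(1-\tau)$. For $A>0$, $|\xi|\le1/16$ and $|\nu|\le1/8$, let $\Lambda(A;\xi,\nu)$ be the law on the four points
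$$A(1-\tau),\quad 2A(1-\tau),\quad -A\tau,\quad -2A\tau$$
with probability vector
$$\tfrac14(1,1,1,1)+\xi(2,-1,-2,1)+\nu(-1,1,0,0).$$

**Lemma A5.** *If $Y\sim\Lambda(A;\xi,\nu)$ and $|t|\le\underline cA$, then $|Y-t|\le3A$ and*
$$E\{\omega_\tau(Y-t)(Y-t)\}=-\{\tfrac12+(2\tau-1)\xi\}t+\chi A\nu .$$

**Proof.** Subtracting $t$ moves no atom across zero. The weights at the four atoms are $(\tau,\tau,1-\tau,1-\tau)$, and the weighted atoms are $\chi A(1,2,-1,-2)$. Take inner products with the probability vector. □

The next lemma is a coordinate-by-coordinate coupling, in the spirit of the hybrid argument of [11].

**Lemma A6.** *Let $d$ be a uniform sign vector, and let an event $\mathcal E$ have conditional probability $\rho(d)$. Let $d^{(l)}$ denote $d$ with coordinate $l$ flipped. One can alter $d$ on $\mathcal E$ so that it is uniform given $\mathcal E$, changing coordinate $l$ with probability at most $E|\rho(d)-\rho(d^{(l)})|$.*

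**Proof.** Process the coordinates in order. At step $l$, equalize the current masses of $d$ and $d^{(l)}$ by moving half their difference. The current density is an average of $\rho$ over the earlier coordinates, and averaging does not increase $E|\rho(d)-\rho(d^{(l)})|$. □

**Proof of Theorem 2.** Let $S_0=\{1,\dots,s-1\}$ and $J=\{s,\dots,s+2m-1\}$. For each $j\in J$, we construct a model with support $S_0\cup\{j\}$ and a random modification of each row. The modified row will have the same law for all $j$. Only the response and the columns in $S_0$ will change, each with probability at most $\epsilon/2$.

This suffices. Under the common law, at most $m$ of the $2m$ supports fit in $\widehat{\mathcal M}$, so some $j$ succeeds with probability at most $1/2$. The adversary abandons the modification if a column exceeds its budget. By Chernoff's bound, this has probability at most $se^{-n\epsilon/6}$. Latent labels used below can be drawn by the adversary from their conditional law given the data.

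Below, $C'$ denotes constants depending on $\tau,q$. We choose $c_1$ small, then $c$ and $c_2$ small, then $C$ large. In each construction $y=x^T\beta^0+Y$, where $\beta^0$ is supported on $S_0$ and does not depend on $j$. We call $E\{\omega_\tau(\varepsilon)\varepsilon\mid x\}$ the score. Write $z=x_j$ and $\Lambda_0=\Lambda(b/\underline c;0,0)$.

*Construction I: altering the response.* Let $\beta^0_l=b$ on $S_0$ and $\beta^*=\beta^0+be_j$. Put $A=c_1\gamma(b)$ and $\pi=4b/(\chi A)$. Given $x$, let
$$Y\sim(1-\pi)\Lambda_0+\pi\Lambda(A;0,z/8).$$
By Lemma A5, the score of $\varepsilon=Y-bz$ is $-bz/2+\pi\chi Az/8=0$. Also $E|\varepsilon|^q\le C'(b^q+bA^{q-1})\le\sigma^q$.

In the second component, the adversary redraws $Y$ from $\Lambda(A;0,0)$. This removes the dependence on $j$, at a rate of at most $C'b/\gamma(b)$.

*Construction II: altering groups of covariates.* Put $\vartheta=|2\tau-1|/16$ and $L=\lceil3/\vartheta^2\rceil$, and suppose $s>L$. Choose $R=\lfloor(s-1)/L\rfloor\ge s/(2L)$ disjoint groups of size $L$ in $S_0$. Let $\beta_l^0=\theta:=\min\{B,c_1\gamma(b)\}\ge b$ on $S_0$, and let $\beta^*=\beta^0+be_j$.

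For a group $G$, put $T=\theta\sum_{l\in G}x_l$. Hölder's inequality and $ET^4\le3(ET^2)^2$ give $E|T|\ge\theta\sqrt{L/3}\ge\theta/\vartheta$.

Independently of $x$, each row is assigned to each group with probability $\pi=b/(2R\vartheta E|T|)$, and to no group otherwise. Note that $R\pi\le b/(2\theta)\le1/2$. Unassigned rows have $Y\sim\Lambda_0$. A row assigned to $G$ has $Y=Y'-T$, where $Y'\sim\Lambda(A;\xi,\nu)$ with $A=8L\theta/\chi$ and
$$(2\tau-1)\xi=-\vartheta z\operatorname{sgn}T,\qquad \chi A\nu=T/2-\vartheta b\operatorname{sgn}T-\vartheta z(|T|-E|T|).$$
These parameters are admissible, and $|T+bz|\le\underline cA$.

By Lemma A5, the score in such a row is $-bz/2+\vartheta zE|T|$. The total score is $-bz/2+R\pi\vartheta zE|T|=0$. Moreover, $E|\varepsilon|^q\le C'(b^q+b\theta^{q-1})\le\sigma^q$.

In a row assigned to $G$, we have $y=\sum_{l\notin G}\beta_l^0x_l+Y'$. Both $\xi$ and $\nu$ average to zero over $x_G$, so $Y'\sim\Lambda(A;0,0)$ given the covariates outside $G$. The adversary redraws $x_G$ uniformly, which removes the dependence on $j$. The rate per column is $\pi\le Lb/(s\theta)$.

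One of Constructions I and II has rate at most $C'\epsilon_1$; for $s\le L$, Construction I does. This proves the theorem when $\epsilon_2\ge c_2\epsilon_1$.

*Construction III: limited surplus.* Suppose $\epsilon_2<c_2\epsilon_1$, and write $q'=q/(q-1)$. Since $\epsilon_1\le\min\{1/s,(b/\sigma)^{q'}\}$, we have
$$(h/\sigma)^{q'}<c_2/\sqrt s,\qquad m<c_2^2s. \tag{A7}$$

Let $M\ge s/4$ be the largest power of two with $2M\le s-1$. Take $2m$ columns of a normalized Hadamard matrix of order $M$, indexed by $J$. They form a matrix $Q$ with orthonormal columns and entries $\pm M^{-1/2}$. For $l\le M$, define
$$d_l=\frac{x_{2l-1}-x_{2l}}2,\qquad f_j=\sum_lQ_{lj}d_l,\qquad a=\frac{Qx_J}{\sqrt{2m}},\qquad \Theta=\operatorname{Im}\prod_l(1+\mathrm ia_ld_l).$$
Here $\Theta$ is a classical Riesz product. We have $\|a\|_2=1$, $Ea_l^2=1/M$ and $|\Theta|\le e^{1/2}<2$. Flipping $d_l$ changes $\Theta$ by at most $4|a_l|$.

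Let $\mathcal F$ record everything about $x$ except the signs of the nonzero $d_l$. Those signs are uniform given $\mathcal F$, so
$$E(\Theta\mid\mathcal F)=0,\qquad E(\Theta d_l\mid\mathcal F)=a_ld_l^2 .$$

Put $\varrho=(2\tau-1)/64$, $g=b\sqrt{2m}/\varrho$ and $t=bz-gf_j$. Let $\beta_l^0=2b$ on $S_0$, and define $\beta^*$ by $x^T\beta^*=x^T\beta^0+t$. By (A7), $|g|/(2\sqrt M)\le b$. Hence $\beta^*$ has support $S_0\cup\{j\}$, with entries in $[b,3b]$.

Set $A_0=\sigma/6$, $A=c_1\gamma(h)$ and
$$\pi(x)=\frac{8|g|(1+|f_j|)}{\chi A},\qquad \Delta(x)=\frac{t(1/2+\varrho\Theta)}{\chi A}.$$
Then $|\Delta|\le\pi/8$. By (A7) and $|f_j|\le\sqrt M$, we also have $A\ge A_0$ and $\pi\le1/2$. Consider the conditional law
$$\tfrac12\Lambda(A_0;\Theta/32,0)+(\tfrac12-\pi)\Lambda(A_0;0,0)+\pi\Lambda(A;0,\Delta/\pi). \tag{A8}$$

If $|t|\le\underline cA_0$, draw $Y$ from (A8). Otherwise set $Y=t$. In the first case, Lemma A5 gives $\varepsilon=Y-t$ the score $-t(1/2+\varrho\Theta)+\chi A\Delta=0$. In the second case $\varepsilon=0$. Furthermore, $E|\varepsilon|^q\le(\sigma/2)^q+C'hA^{q-1}\le\sigma^q$. The adversary proceeds in three steps.

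1. When $|t|>\underline cA_0$, it redraws $Y$ from (A8). Since $Et^4\le C'h^4$, this has probability at most $C'(h/\sigma)^4\le C'(h/\sigma)^{2q'}\le C'\epsilon_2$, by (A7).

2. It applies Lemma A6, conditionally on $\mathcal F$, to each of the eight atoms of the last two components of (A8). Flipping $d_l$ swaps two cells and leaves $x^T\beta^0$ unchanged, so $y$ need not change. A flip changes $\pi$ and $\Delta$ by at most
$$C'(h/A)\{M^{-1/2}+(1+|f_j|)|a_l|\}.$$
By Cauchy–Schwarz, each column changes with probability at most $C'h/(A\sqrt M)\le C'\epsilon_2$.

3. The eight atoms now have probabilities determined by $E(\pi\mid\mathcal F)$ and $\bar\Delta=E(\Delta\mid\mathcal F)$. The former depends only on the number of nonzero $d_l$, and not on $j$. Since $\sum_lQ_{lj}a_l=z/\sqrt{2m}$, the latter satisfies
$$\chi A\bar\Delta=\frac{bz}2-b\sqrt{2m}\sum_lQ_{lj}a_ld_l^2=-b\sqrt{2m}\sum_lQ_{lj}a_l\big(d_l^2-\tfrac12\big).$$
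The $d_l^2$ are independent Bernoulli$(1/2)$ variables, independent of $x_J$. Hence $E|\bar\Delta|\le C'h/(A\sqrt M)\le C'\epsilon_2$. The adversary cancels $\bar\Delta$ by moving this mass between the two positive atoms of the third component, changing only $y$.

The first component of (A8) does not involve $j$. The resulting law is therefore common to all $j$, and every column is changed at rate at most $C'\epsilon_2\le\epsilon/2$. □

**Proof of Proposition 1.** Here $E(y_ix_{ij})=\beta_j^*$ and $\|\beta^*\|_2\le B\sqrt s$. The average truncation bias is at most
$$\frac1n\sum_iE(|\varepsilon_i|-\gamma/2)_++E(|x_1^T\beta^*|-\gamma/2)_+\le\sigma^q(\gamma/2)^{1-q}+\sqrt{2s}\,Be^{-\gamma^2/(16sB^2)}\le b/8,$$
by Cauchy–Schwarz and Hoeffding's inequality. Contamination changes each statistic by at most $4\epsilon\gamma\le b/4$. The maximal sampling error is $O_P(\gamma\sqrt{\log p/n})=o_P(b)$. Thus all the statistics are within less than $b/2$ of $\beta^*_j$ with probability tending to one. □
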